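# The Complexity of Learning Acyclic Conditional Preference Networks from Arbitrary Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds for teaching Conditional Preference Networks (CP-nets), and for learning them from membership queries, concern swaps: comparisons of two objects that differ in one attribute. Alanazi, Mouhoub and Zilles asked whether arbitrary comparisons lower these complexities. We show that they do, and determine by how much. For complete acyclic CP-nets with $n$ attributes and any fixed indegree bound $k\ge6$, the teaching dimension falls from $\Theta(n\log n)$ to $\Theta(\sqrt n\log n)$. For nets of size at most $s$, the query complexity falls from $\tilde\Theta(sn)$ to $\tilde\Theta(s\sqrt n)$. For the class $\mathcal C$ of binary nets with indegree bound $k\le n^{1/11}$, it is $(1+o(1))\log_2|\mathcal C|$, so no kind of yes/no question is asymptotically more informative than a comparison. Our learner is randomized and never errs. Passive learning becomes harder: under a standard lattice assumption, even path-shaped CP-nets are not efficiently PAC-learnable from arbitrary comparisons.

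## 1. Introduction

A system that elicits preferences should ask its user as few questions as possible. When objects are described by many attributes, this requires a structured preference model. A standard qualitative model is the CP-net [4], in which the preference over each attribute depends on a set of parent attributes.

Alanazi, Mouhoub and Zilles [1] determined how many swaps it takes to identify an acyclic CP-net. For binary nets with at most $k\ge2$ parents per attribute, they gave a learner that uses $O(nk2^k\log n)$ membership queries. They also showed that even a teacher who knows the target needs $\Omega(n2^k\log n)$ swaps, because hidden parents must be excluded for each attribute separately. In their conclusion they ask whether learning or teaching becomes cheaper when arbitrary objects may be compared.

Such comparisons are hard to interpret. A positive answer only says that some sequence of improvements leads from one object to the other, and the sequence may change attributes on which the objects agree. Deciding whether it exists is NP-hard even when the net is known [4].

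This article answers both parts of the question for complete acyclic nets. The contributions are as follows.

(a) For fixed $k$, every net is determined by $O(\sqrt n\log n)$ comparisons, far fewer than it has attributes. This is tight for $k\ge6$ (Theorem 1).

(b) We give a membership query algorithm (Theorem 2) that meets the information-theoretic lower bound for $k\le n^{1/11}$, in the binary case with the optimal leading constant (Theorem 3).

(c) For nets of bounded size and unrestricted indegree, arbitrary comparisons save a factor of $\sqrt n$ over swaps and no more, up to logarithmic factors (Theorem 4).

(d) PAC learning from arbitrary comparisons is cryptographically hard already for directed paths, whatever hypotheses are used (Theorem 5).

| class | measure | swaps [1, 7] | arbitrary pairs |
|---|---|---|---|
| indegree at most $k$, fixed $k\ge6$ | teaching | $\Theta(n\log n)$ | $\Theta(\sqrt n\log n)$ |
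| indegree at most $k$, $2\le k\le n^{1/11}$ | queries | $\Omega(n2^k\log n)$ | $(1+o(1))\,n(2^k+k\log n)$ |
| size at most $s$ | both | $\tilde\Theta(sn)$ | $\tilde\Theta(s\sqrt n)$ |
| paths | PAC learning | polynomial time | hard |

*Table 1: Summary for binary nets. The notation $\tilde\Theta$ hides powers of $\log s$. The swap bound in the third row follows from the arguments of [1] with $k\approx\log s$.*

## 2. Related Work

### 2.1 Learning CP-Nets

The closest work is [1], which improved an earlier membership query bound of Chevaleyre et al. [5]. Koriche and Zanuttini [13] learn a binary net with $s$ statements and $e$ edges from $s+e\log n+e+1$ queries, but they need equivalence queries with swap counterexamples. For trees they also allow arbitrary counterexamples. Guerin et al. [10] use non-swap queries in a heuristic. We know of no earlier result showing that non-swap comparisons reduce the cost of exact identification.

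Dimopoulos et al. [7] showed that fitting a bounded acyclic net to arbitrary comparisons is NP-hard, while swaps permit efficient PAC learning. Their hardness result concerns learners that must output such a net. Theorem 5 has no such restriction, and it applies to nets whose entailments can be decided in linear time [3].

### 2.2 Techniques

Our learner grows parent sets from counterexamples as in [13]. It uses binary search and universal sets as in [1, 6]. Checking many statements at once is a form of group testing, and the variables that mask errors resemble the inhibitors of Farach et al. [8]. Counting the possible flips of a variable from those of its parents is familiar from dominance testing in trees and polytrees [3, 4], and Lemma 4 is an instance of that idea.

## 3. Background

### 3.1 Conditional Preference Networks (CP-nets)

Let $V$ be a set of $n\ge2$ variables with domain $D=\{0,\dots,m-1\}$. The number $m\ge2$ is fixed, and hidden constants may depend on it. Logarithms are binary. An *outcome* is an element $z\in D^V$, and $z[\Gamma]$ is its restriction to $\Gamma\subseteq V$.

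A complete *CP-net* $N$ gives each variable $v$ a parent set $Pa_N(v)\subseteq V\setminus\{v\}$ and a table. The table has one row, a total order on $D$, for each assignment to the parents. We write $N_v(z)$ for the row selected by $z$. Positions in an order are counted from the least preferred value. The *size* of $N$ is its total number of rows.

All nets in this article are complete and acyclic. As in [1], target nets have no dummy parents: $N_v$ depends on every member of $Pa_N(v)$. Hypotheses may have dummy parents.

An *improving flip* at $z$ replaces $z[v]$ by a value that is higher in $N_v(z)$. The net *entails* $y\succ x$ if a nonempty sequence of improving flips leads from $x$ to $y$. This relation is a strict partial order. If $x$ and $y$ form a *swap*, that is, differ in one variable $v$ only, then $N_v(x)$ decides it [4].

A net is *$k$-bounded* if every variable has at most $k$ parents. Let $A_N(v)$ consist of $v$, its parents and its grandparents. In a $k$-bounded net,
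$$|A_N(v)|\le\kappa:=k^2+k+1.$$

### 3.2 Concept Learning

Let $\mathcal C^k$ be the class of $k$-bounded target nets, and $\mathcal C_{\le s}$ the class of target nets of size at most $s$. An *example* states whether $y\succ x$, for any two distinct outcomes. A *membership query* [2] asks for this information.

A *teaching set* for $N\in\mathcal C$ is a set of examples that is consistent with $N$ and with no other member of $\mathcal C$. The *teaching dimension* $\mathrm{TD}(\mathcal C)$ is the maximum, over $N\in\mathcal C$, of the smallest size of such a set [9].

Our learners may use randomness, but their output must always equal the target. Let $\mathrm Q(\mathcal C)$ be the optimal worst-case expected number of queries. Then
$$\mathrm Q(\mathcal C)\ge\max\{\mathrm{TD}(\mathcal C),\ \log|\mathcal C|\}.\tag{1}$$
Indeed, the answers in a terminating run form a teaching set. Moreover, once the random choices are fixed, the answer sequences form a prefix code for $\mathcal C$. The same reasoning applies to swaps, so randomness does not evade the lower bounds of [1].

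A set $Z$ of outcomes is *$j$-universal* if every assignment to at most $j$ variables occurs in some member of $Z$. By random choice and a union bound, there is such a set of size $O(jm^j\log n)$.

## 4. Testing Many Statements with One Comparison

One would like to change many variables at once and infer from a positive answer that every change is an improvement. In general this inference is false.

**Example 1.** Let $A,B,C$ be binary. Suppose that $A$ prefers $1$, that $B$ prefers the value of $A$, and that $C$ prefers the value of $B$. The sequence $011\to001\to000\to100\to110$ shows $110\succ011$. Yet $B=1$ in both outcomes, and in that context the change of $C$ is a worsening. The detour is possible because $B$ does not start at its preferred value.

We prevent detours by starting the children of changed variables at their best values. Fix a net $H$, a topological order of $H$, an outcome $z$, and an index $i\in\{1,\dots,m-1\}$.

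**Definition 1.** The *lower probe* $z_u^-$ of a variable $u$ is obtained from $z$ as follows. Give $u$ the value in position $i$ of $H_u(z)$. Then, in topological order, give each $H$-child of $u$ its best value according to $H$ at the current outcome. The *upper probe* $z_u^+$ is $z_u^-$ with $u$ raised to position $i+1$ of $H_u(z)$.

As $i$ varies, $u$ has $2(m-1)$ probes at $z$.

**Definition 2.** A *batch* is a nonempty set $S\subseteq V$. Construct $x_0$ from $z$ in two stages.

1. Each $w\notin S$ with an $H$-parent in $S$ receives the value $z_u^-[w]$, where $u$ is its first such parent.
2. In topological order, each $v\in S$ receives the value in position $i$ of $H_v$ at the current outcome.

List $S$ in reverse topological order as $v_1,\dots,v_\ell$. Obtain $x_j$ from $x_{j-1}$ by raising $v_j$ to position $i+1$ of $H_{v_j}(x_0)$. We call $x_0,\dots,x_\ell$ the *chain* of $(z,i,S)$, and the comparison $x_\ell\succ x_0$ its *test*.

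Every variable is raised before its parents. Hence each step is an improving flip in $H$, and $H$ entails the test. The next lemma gives conditions under which another net cannot entail it.

**Lemma 1.** *Let $N$ be a net, let $v\in S$, and let $B$ be the set of proper ancestors of $v$ in $N$. Suppose that:*

*(i) $Pa_H(c)\subseteq Pa_N(c)$ for all $c\in B$;*

*(ii) $S\cap(A_N(v)\cup A_H(v))=\{v\}$, and $|S\cap A_N(c)|\le1$ for all $c\in B$;*

*(iii) every $u\in S\cap B$ satisfies $H_u(z)=N_u(z)$, and $H_c(z_u^\pm)=N_c(z_u^\pm)$ for each $N$-child $c\in B$ of $u$;*

*(iv) $N_v(z)$ reverses the values in positions $i$ and $i+1$ of $H_v(z)$.*

*Then $N$ does not entail $x_q\succ x_p$ for any $p<q$ with $v\in\{v_{p+1},\dots,v_q\}$.*

*Proof.* We first describe $x_0$. A variable $w$ keeps its value from $z$ unless $S$ meets $\{w\}\cup Pa_H(w)$. By (i), $A_H(c)\subseteq A_N(c)$ for $c\in B$. Condition (ii) therefore has two consequences.

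- If $u\in S\cap(B\cup\{v\})$, then the parents of $u$ in either net lie outside $S$ and keep their values from $z$. So the chain moves $u$ from $z_u^-[u]$ to $z_u^+[u]$.
- If $c\in B\setminus S$ has an $N$-parent $u\in S$, then $x_0$ agrees with $z_u^-$ on $\{c\}\cup Pa_N(c)$.

Let $S'=\{v_{p+1},\dots,v_q\}$, and suppose that a sequence of improving flips in $N$ leads from $x_p$ to $x_q$. We claim that each $c\in B$ flips exactly once if $c\in S'$, and never otherwise. We use induction along a topological order of $N$. Note that a variable cannot leave a value and return to it while its order stays constant.

If $c\in S$, its parents never flip, so its order is always $N_c(z)=H_c(z)$. Its initial and final values are adjacent in this order if $c\in S'$, and equal otherwise. The claim follows.

If $c\notin S$ has no parent in $S'$, its order is constant, so it never flips.

If $c\notin S$ has a parent $u\in S'$, then its other parents never flip. By (iii), its order is $H_c(z_u^-)$ until $u$ flips and $H_c(z_u^+)$ afterwards. If $u\notin Pa_H(c)$, these orders coincide, and $c$ never flips. Otherwise $c$ starts at the top of the first order, so it cannot flip before $u$ does. From then on its order is constant, so again it never flips.

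This proves the claim. In particular, the parents of $v$ never flip, and the order of $v$ is always $N_v(z)$. By (iv), $v$ cannot reach its final value, a contradiction. ∎

## 5. The Complexity of Teaching Complete Acyclic CP-Nets

The main result of this section is the following.

**Theorem 1.**

1. *For $k\ge1$, every net in $\mathcal C^k$ has a teaching set of $O(k^5m^{2k}\sqrt n\log n)$ positive examples.*
2. *For $3\le k\le\sqrt n/4$, we have $\mathrm{TD}(\mathcal C^k)=\Omega(m^k\sqrt n/k)$.*
3. *For every fixed $k\ge6$, we have $\mathrm{TD}(\mathcal C^k)=\Theta(\sqrt n\log n)$.*

The square root has the same source in both bounds. For fixed $k$, only $O(n)$ pairs of variables interfere through a common child or grandchild, so $O(\sqrt n)$ batches separate all these pairs. Conversely, $n$ variables suffice to give common children to every pair among $\Omega(\sqrt n)$ variables.

### 5.1 The Upper Bound

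**Lemma 2.** *Let $H$ be $k$-bounded and let $1\le b\le\sqrt n$ be an integer. There is a family of $O(\kappa^2n/b)$ batches of size at most $b$ with the following properties. No batch contains two members of any set $A_H(c)$. For each variable $v$ and each set of fewer than $2\kappa$ other variables, some batch contains $v$ and avoids that set.*

*Proof.* Say that two variables *clash* if they lie in a common set $A_H(c)$. At most $n\kappa^2/2$ pairs clash. So at most $\kappa\sqrt n$ variables clash with more than $\kappa\sqrt n$ others. Give each of these a singleton batch.

Partition the remaining variables $2\kappa$ times, greedily. Place each variable in a batch that is not full, contains nothing it clashes with, and contains none of its batch mates from earlier partitions. These conditions exclude at most $n/b+\kappa\sqrt n+2\kappa b$ batches, so each partition needs $O(\kappa n/b)$ batches. The $2\kappa$ batches containing $v$ meet pairwise only in $v$, which gives the second property. ∎

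For a set $Z$ of outcomes, the *suite* of $(H,Z,b)$ consists of the tests of $(z,i,S)$ for all $z\in Z$, all $i$, and all batches $S$ from Lemma 2. It has $O(k^4|Z|n/b)$ members.

**Lemma 3.** *Suppose that $N\in\mathcal C^k$ entails every test in the suite of $(H,Z,b)$. Then $N=H$ in each of the following cases:*

*(a) $H\in\mathcal C^k$ and $Z$ is $2k$-universal;*

*(b) $Pa_H(v)\subseteq Pa_N(v)$ for all $v$, and $Z$ is $k$-universal.*

*Proof.* In both cases, $H_c=N_c$ as functions implies $Pa_H(c)=Pa_N(c)$, because target nets have no dummy parents. So if $N\ne H$, there is a first variable $v$, in a topological order of $N$, with $H_v\ne N_v$.

Every proper $N$-ancestor $c$ of $v$ has the same table in both nets, and $A_H(c)=A_N(c)$. This gives conditions (i) and (iii) of Lemma 1. By Lemma 2, some batch satisfies (ii). Whether $H_v(z)=N_v(z)$ depends only on the variables in $Pa_H(v)\cup Pa_N(v)$, so the two orders differ at some $z\in Z$. Then (iv) holds for some $i$. By Lemma 1, $N$ fails a test of the suite. ∎

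### 5.2 The Lower Bound

In this subsection, every row is either the *increasing* order $0\prec1\prec\dots\prec m-1$ or its reverse. Every improving flip then splits into improving *steps* of size $\pm1$. A *parity variable* is one whose order is increasing exactly when the sum of its parents' values is even. Each step of a parent reverses that order.

Fix distinct outcomes $x,y$ and a topological order. A *route* for an initial segment of this order is a sequence of improving steps that takes the variables of the segment from $x$ to $y$. Routes restrict to routes for shorter segments, and $y\succ x$ holds exactly when $V$ has a route. Let $\delta_v(z)$ be the number of values above $z[v]$ in $N_v(z)$.

**Lemma 4.** *Let $v$ be a parity variable. Consider a route for the variables preceding $v$ in which the parents of $v$ make $T$ steps in total. Put $t=(m-1)T+\delta_v(x)-\delta_v(y)$.*

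*The route extends to $v$ if and only if $t\ge0$, and then the largest possible number of steps of $v$ is $t$. If $T\ge1$, then $t\ge T-1$, and the maximum is attained by an extension in which $v$ traverses all of $D$ between any two consecutive steps of its parents.*

*Proof.* The case $T=0$ is immediate. Otherwise the parents' steps divide the route into $T+1$ periods, in each of which $v$ moves in one direction. It makes at most $\delta_v(x)$ steps in the first period, at most $m-1-\delta_v(y)$ in the last, and at most $m-1$ in each of the others. Moving to the top in every period but the last attains all these bounds. Finally, $t\ge(m-1)(T-1)$. ∎

We call this maximal extension *greedy*. In a net of parity variables, define recursively
$$t_v=(m-1)\sum_{u\in Pa(v)}t_u+\delta_v(x)-\delta_v(y).\tag{2}$$
By induction, an initial segment has a route exactly when all its numbers $t_v$ are nonnegative. In that case every route moves each $v$ at most $t_v$ times, and the greedy route attains all these bounds.

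We now build a 3-bounded net $N^\circ$ of parity variables. Let $r$ be the largest even integer with $2r^2+1\le n$. Begin with $n-2r^2$ parentless variables, and call the last one *current*. For $j=1,\dots,r$, do the following.

1. Let $a_j$ denote the current variable. Add a variable $a'_j$ with parent $a_j$, and a *hub* $h_j$ with parents $a_j,a'_j$.
2. For each $i<j$ in turn, add a *block* of four new variables $p_1,\dots,p_4$. With $p_0$ denoting the current variable, let
$$Pa(p_l)=\{p_{l-1},h_i,h_j\}\quad(l=1,2,3),\qquad Pa(p_4)=\{p_1,p_2,p_3\}.$$
Then $p_4$ becomes current.

This creates $n$ variables in topological order.

Let $j\ge3$, let $\Gamma\subseteq\{h_1,\dots,h_{j-1}\}$, and let $\gamma$ be an assignment to $\Gamma$. The net $N^{j,\Gamma,\gamma}$ is obtained from $N^\circ$ by adding $\Gamma$ to the parents of $h_j$ and reversing a single *exceptional* row: the one in which $\Gamma$ has the values $\gamma$ and $a_j=a'_j=0$. This net belongs to $\mathcal C^k$ whenever $k\ge3$ and $|\Gamma|\le k-2$.

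For a comparison $y\succ x$, compute the numbers (2) in $N^\circ$. Its *support* consists of the first two hubs $h$ with $t_h\ne0$, or of all such hubs if there are fewer than two.

**Lemma 5.** *If $N^\circ$ and $N'=N^{j,\Gamma,\gamma}$ disagree on $y\succ x$, then $\gamma\in\{x[\Gamma],y[\Gamma]\}$, and the support meets $\Gamma\cup\{h_j\}$.*

*Proof.* The nets coincide before $h_j$. So $t_v\ge0$ for all $v$ preceding $h_j$, since otherwise neither net entails the comparison.

Suppose that $\sum_{i<j}t_{h_i}\ge2$. Then some block before $h_j$ has two hubs that together make at least two steps in the greedy route. By Lemma 4, the variables of that block make at least $1,2,3,5$ steps. Once the current variable makes at least five steps, the variables of the next block make at least $4,3,2,8$ steps, whatever its hubs do. Thus every later parity variable has a moving parent and admits a greedy extension. Hence $N^\circ$ entails $y\succ x$.

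The same holds for $N'$, provided that the greedy route extends to $h_j$. The parents of $a_j$ make at least six steps, so $a_j$ traverses $D$ at least five times. It therefore holds the value $1$ between two of its steps. During that period $a'_j$ traverses $D$, so $h_j$ meets both orders in non-exceptional rows. One of them lets it move to $y[h_j]$. Thus $N'$ also entails $y\succ x$, a contradiction.

Consequently $\sum_{i<j}t_{h_i}\le1$. In any route, $\Gamma$ therefore takes only the assignments $x[\Gamma]$ and $y[\Gamma]$. If neither is $\gamma$, the exceptional row is never selected and the nets agree. This proves the first assertion.

Suppose now that the support misses $\Gamma\cup\{h_j\}$. At most one hub before $h_j$ has $t_h\ne0$, so $t_h=0$ for all $h\in\Gamma\cup\{h_j\}$. Then $\Gamma$ never moves and $x[h_j]=y[h_j]$. By Lemma 4, $a_j$ and $a'_j$ together make at most one step.

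No route up to $h_j$ moves $h_j$ in $N^\circ$, and we claim the same for $N'$. A route that avoids the exceptional row is also a route of $N^\circ$. Along a route that meets it, the order of $h_j$ in $N'$ is decreasing throughout, so $h_j$ cannot leave its value and return. The nets thus have the same routes up to $h_j$ and the same tables afterwards. Hence they agree, a contradiction. ∎

*Proof of Theorem 1.* Part 1 follows from Lemma 3(a) with $b=\lfloor\sqrt n\rfloor$.

For Part 2, note that $k-2\le r/2$. Choose uniformly an index $j>r/2$, a set $\Gamma$ of $k-2$ among the first $r/2$ hubs, and an assignment $\gamma$ to $\Gamma$. Each hub lies in $\Gamma\cup\{h_j\}$ with probability at most $2k/r$. By Lemma 5, a given example separates $N^\circ$ from $N^{j,\Gamma,\gamma}$ with probability at most $(4k/r)\cdot2m^{2-k}$. So at least
$$rm^{k-2}/(8k)\tag{3}$$
examples are needed to separate $N^\circ$ from all these nets.

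For Part 3, let $\theta=(\log_m r)/100$ with $r$ large, and consider any set of at most $\theta r$ examples for $N^\circ$. Let $E_h$ consist of those whose support contains the hub $h$. At least $r/2$ hubs have $|E_h|\le4\theta$. Let $h_j$ be the last of these hubs, and split the others into sets $L$ and $R$, each of size at least $r/5$.

For two such hubs $g,h$, let $\pi(g,h)$ list the values of $g$ in the outcomes occurring in $E_h$, padded with zeros to length $\lfloor8\theta\rfloor$. Color each $(g,g')\in L\times R$ by
$$\bigl(\pi(g,g'),\ \pi(g,h_j),\ \pi(g',g)\bigr).$$
There are $c\le m^{24\theta}=r^{0.24}$ colors. Fix $c+1$ members of $L$. Every $g'\in R$ gives the same color to two of them. Since $|R|>c\binom{c+1}{2}$, there is a monochromatic rectangle $\{g_1,g_2\}\times\{g_3,g_4\}$.

Now $g_1$ and $g_2$ have equal values in every outcome of $E_{g_3}\cup E_{g_4}\cup E_{h_j}$. Likewise, $g_3$ and $g_4$ have equal values in every outcome of $E_{g_1}\cup E_{g_2}$. Take $\Gamma=\{g_1,g_2,g_3,g_4\}$ and $\gamma=(0,1,0,1)$. By Lemma 5, none of the examples separates $N^\circ$ from $N^{j,\Gamma,\gamma}\in\mathcal C^6$. Hence $\mathrm{TD}(\mathcal C^k)>\theta r=\Omega(\sqrt n\log n)$ for $k\ge6$, which matches Part 1. ∎

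## 6. Learning from Membership Queries

A suite can replace an equivalence query, but running one for every missing edge would be too expensive. The learner must find many errors while its hypothesis is still inaccurate. At that stage, errors can mask one another by violating condition (iii) of Lemma 1.

Smaller batches overcome the masking but cost more queries. We show that heavy masking at one outcome leads the learner to another outcome where many errors can be found. Each such error reveals an edge, so the additional queries can be charged to the edges of the target.

Let $\sigma$ be the number of comparisons needed to sort $m$ values. Thus $\sigma=1$ for $m=2$.

**Theorem 2.** *Let $k\ge1$, and let $1\le b\le\sqrt n$ be an integer. Algorithm 1 below identifies every $N\in\mathcal C^k$ without error, comparing only outcomes that differ in at most $b$ variables. If $N$ has size $s$ and $e$ edges, the expected number of queries is at most*
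$$\sigma s+e\log n+O\Bigl((k^2+\log b)\Bigl(e+k^3m^k\,\frac nb\log n\Bigr)\Bigr).$$

Throughout this section, put
$$F=n/b,\qquad\lambda=\log(2b),\qquad K=10^5m\kappa.$$

### 6.1 Finding and Repairing Errors

The learner maintains sets $P_v\subseteq Pa_N(v)$, initially empty. Its hypothesis $H$ has these parent sets. The row $H_v(z)$ equals $N_v(z')$, where $z'$ agrees with $z$ on $P_v$ and is zero elsewhere. Each row is obtained with at most $\sigma$ swap queries.

A *counterexample* for $v$ consists of an outcome $z$ and two values that $H_v(z)$ and $N_v(z)$ order differently. Given one, pass from $z'$ to $z$ one variable at a time. Binary search along this sequence finds a parent outside $P_v$ with at most $\lceil\log n\rceil$ swap queries. To *repair* $v$ is to add this parent to $P_v$ and to query the new rows.

Old rows are reused, and there are at most $e$ repairs. So initialization and all repairs together cost at most
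$$\sigma s+e\lceil\log n\rceil.\tag{4}$$

Let $W(z)=\{v:H_v(z)\ne N_v(z)\}$ be the set of variables that are wrong at $z$. Call $u$ an *inhibitor* at $z$ if some $N$-child of $u$ is wrong at one of the probes of $u$ at $z$. Let $I(z)$ be the set of inhibitors. The learner knows neither set. It uses three subroutines.

**Scan$(z,M)$.** Give each variable an independent uniform color from $\{1,\dots,M\}$. Cut the color classes into at most $M+F$ batches of size at most $b$. For each batch $S$ and each $i$, query the test of $(z,i,S)$. Whenever a chain receives a negative answer, halve it and treat both halves in the same way. A single step with a negative answer is a counterexample, and its variable is *reported*.

By transitivity, a negative chain with more than one step has a negative half. So a scan that reports $G$ variables uses $O(M+F+\lambda G)$ queries.

**Lemma 6.** *If $M\ge8\max\{\kappa\sqrt n,|W(z)|,|I(z)|\}$, then Scan$(z,M)$ reports each $v\in W(z)$ with probability at least $1/2$.*

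*Proof.* With probability at most $3/8$, another member of $A_N(v)\cup W(z)\cup I(z)$ has the color of $v$. For a proper ancestor $c$ of $v$, the set $A_N(c)$ does not contain $v$. So the probability that two members of some such set have the color of $v$ is at most $n\kappa^2/(2M^2)\le1/128$.

If neither event occurs, Lemma 1 applies to the batch of $v$ for some $i$. Every subchain containing the step of $v$ is then negative, so $v$ is reported. ∎

**Estimate$(z)$.** Sample $400b$ variables uniformly and independently. Decide whether each lies in $W(z)$, using $m-1$ swap queries. If a fraction $\phi$ of them do, return $w=F+n\phi$.

Always $F\le w\le2bF$. The mean of $w$ is $\omega=F+|W(z)|$, and its variance is at most $F|W(z)|/400$. Call $w$ *accurate* if $|w-\omega|\le\omega/2$. An inaccurate estimate satisfies $w\le3|w-\omega|\le6(w-\omega)^2/\omega$. Together with Chebyshev's inequality, this gives
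$$\Pr[w\text{ inaccurate}]\le\tfrac1{100},\qquad\mathbb E\bigl[w\,\mathbf 1_{\{w\text{ inaccurate}\}}\bigr]\le F.\tag{5}$$

**Perturb$(z)$.** Mark each variable independently with probability $1/(100\kappa)$. Each marked variable chooses one of its $2(m-1)$ probes at $z$ uniformly. Return the following outcome. If $\{v\}\cup P_v$ contains a marked variable, then $v$ takes its value from the probe chosen by the first one. Otherwise $v$ keeps the value $z[v]$.

The next lemma shows that a perturbation turns inhibitors into errors that can be counted.

**Lemma 7.** *For any $z$, let $w=\mathrm{Estimate}(\mathrm{Perturb}(z))$. Then $\Pr[\,|I(z)|>Kw\,]\le1/10$.*

*Proof.* Put $\mu=|I(z)|/(200\kappa(m-1))$. If $\mu<400$, then $|I(z)|\le K\le Kw$. So assume $\mu\ge400$.

For each $u\in I(z)$, fix a child $c_u$ and a probe of $u$ at which $c_u$ is wrong. Let $X$ count the inhibitors that are marked and choose their fixed probe. It is binomial with mean $\mu$, so Chebyshev's inequality gives $\Pr[X<3\mu/4]\le16/\mu\le0.04$.

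Let $Y$ count those among them for which another member of $A_N(c_u)$ is marked. Then $\mathbb E[Y]\le\mu/100$, so Markov's inequality gives $\Pr[Y>\mu/4]\le0.04$.

For each of the other $X-Y$ inhibitors $u$, the perturbed outcome agrees with the fixed probe on $Pa_N(c_u)$. Hence $c_u$ is wrong there. These children are distinct, since $u$ is the only marked member of $A_N(c_u)$. So with probability at least $0.92$, the perturbed outcome has at least $\mu/2$ wrong variables. By (5), with probability at least $0.91$ we have $w\ge\mu/4$, which implies $|I(z)|\le Kw$. ∎

### 6.2 Bounded Acyclic CP-Nets

**Algorithm 1.** Initialize $H$ and fix a $k$-universal set $Z$ of size $O(km^k\log n)$. A *round* consists of the following steps.

1. Draw $z_0$ uniformly and let $w_0=\mathrm{Estimate}(z_0)$.
2. For $j=0,1,\dots$, let $z_{j+1}=\mathrm{Perturb}(z_j)$ and $w_{j+1}=\mathrm{Estimate}(z_{j+1})$. Stop at the first $j$ with $w_{j+1}\le2w_j$, and call this index $\tau$.
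3. With $M=\lceil16Kw_\tau\rceil$, run Scan$(z_0,M)$ and Scan$(z_\tau,M)$.
4. Repair every reported variable once.

A *phase* consists of $\lceil3km^k\ln(2nk)\rceil$ rounds, followed by querying the suite of $(H,Z,b)$. If all answers to the suite are positive, output $H$. Otherwise begin another phase.

The scan at $z_0$ ensures progress at every variable. The scan at $z_\tau$ finds enough errors to pay for both scans.

**Lemma 8.** *Fix the hypothesis at the start of a round, and let $G$ be the number of repairs in that round.*

1. *Each $v$ with $H_v\ne N_v$ is repaired with probability at least $m^{-k}/3$.*
2. *Steps 1–3 use $O(\kappa\lambda F+(\kappa+\lambda)\mathbb E[G])$ queries in expectation.*

*Proof.* The estimates more than double at each step up to $\tau$, and they lie between $F$ and $2bF$. Hence
$$\tau\le\lambda,\qquad\sum_{j\le\tau}w_j\le2w_\tau.\tag{6}$$
Call $j\le\tau$ *good* if $w_j$ is accurate and $|I(z_j)|\le Kw_{j+1}$. For good $j$ we have $|W(z_j)|\le2w_\tau$ and $|I(z_j)|\le2Kw_\tau$. Also $w_\tau\ge F\ge\sqrt n$. Thus Lemma 6 applies to $(z_j,M)$.

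For Part 1, both $H_v$ and $N_v$ depend only on $Pa_N(v)$. So $v\in W(z_0)$ with probability at least $m^{-k}$. Given $z_0$, the index $0$ is good with probability at least $0.89$, by (5) and Lemma 7. The first scan then reports $v$ with probability at least $1/2$.

For Part 2, we bound $\mathbb E[w_\tau]$. If $\tau$ is good, the second scan reports in expectation at least $|W(z_\tau)|/2\ge w_\tau/3-F/2$ variables. Therefore
$$\mathbb E\bigl[w_\tau\mathbf 1_{\{\tau\text{ good}\}}\bigr]\le3\,\mathbb E[G]+\tfrac32F.$$
By (5) and (6), inaccurate estimates contribute at most $(\lambda+1)F$ to $\mathbb E[w_\tau]$.

The remaining case is $|I(z_\tau)|>Kw_{\tau+1}$. Both $w_j$ and the event $\tau\ge j$ are determined before $z_{j+1}$ is drawn. By Lemma 7 and (6), this case contributes at most
$$\sum_j\mathbb E\bigl[w_j\mathbf 1_{\{\tau\ge j\}}\mathbf 1_{\{|I(z_j)|>Kw_{j+1}\}}\bigr]\le\frac1{10}\,\mathbb E\Bigl[\sum_{j\le\tau}w_j\Bigr]\le\frac15\,\mathbb E[w_\tau].$$
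Adding the three bounds and rearranging gives $\mathbb E[w_\tau]=O(\lambda F+\mathbb E[G])$. The estimates use $O(\lambda b)=O(\lambda F)$ queries, and the scans use $O(\kappa w_\tau+\lambda G)$. Part 2 follows. ∎

*Proof of Theorem 2.* By Lemma 3(b), the output is correct. Every query is a swap or compares two members of a chain, so it changes at most $b$ variables.

Let $\Delta$ be the number of edges of $N$ missing from $H$. At least $\Delta/k$ variables have $H_v\ne N_v$, since $N$ has no dummy parents. By Lemma 8, each round multiplies $\mathbb E[\Delta]$ by at most $1-1/(3km^k)$. As $\Delta\le nk$, every phase ends with $H=N$ with probability at least $1/2$, and then the algorithm halts.

So there are at most two phases and $O(km^k\log n)$ rounds in expectation. The total number of repairs is at most $e$. Summing the conditional bounds of Lemma 8 over all rounds gives an expected total of
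$$O\bigl(k^3m^k\lambda F\log n+(k^2+\lambda)e\bigr)$$
queries. Each suite uses $O(k^5m^kF\log n)$ queries. Adding (4) completes the proof. ∎

Given $Z$, the expected running time is polynomial in $n$ and $m^k$. In particular, the learner never has to solve a hard dominance problem.

### 6.3 Optimality

**Theorem 3.** *Uniformly for $1\le k\le n^{1/11}$, as $n\to\infty$,*
$$(1-o(1))\,n\bigl(m^k\log m!+k\log n\bigr)\le\log|\mathcal C^k|\le\mathrm Q(\mathcal C^k)\le(1+o(1))\,n\bigl(\sigma m^k+k\log n\bigr).$$
*Thus $\mathrm Q(\mathcal C^k)=\Theta(\log|\mathcal C^k|)$, and $\mathrm Q(\mathcal C^k)=(1+o(1))\log|\mathcal C^k|$ for $m=2$.*

*Proof.* We use that $k^3=o(m^k+k\log n)$ uniformly in $k$. Indeed, $k^2=o(\log n)$ when $k\le(\log n)^{1/3}$, and $k^3=o(2^k)$ otherwise.

For the upper bound, apply Theorem 2 with $b=\lceil k^5\log^2n\rceil$, which is at most $\sqrt n$ for large $n$. We have $s\le nm^k$ and $e\le nk$. The error term is
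$$O(nk^3+nk\log\log n)+o(nm^k)=o(nm^k+nk\log n).$$

For the lower bound, fix an order of $V$. A variable with $j\ge k$ predecessors can choose $k$ of them as parents in at least $(j/k)^k$ ways. In its table, prescribe one order for the all-zero assignment and a different order for the $k$ unit vectors. This excludes dummy parents and leaves $m^k-k-1$ rows free. Hence
$$\log|\mathcal C^k|\ge\sum_{j=k}^{n-1}\Bigl(k\log\frac jk+(m^k-k-1)\log m!\Bigr)\ge(n-k)m^k\log m!+nk\log n-O(nk\log(2k)).$$
Together with (1), this proves the theorem. ∎

For $m=2$ and $k\ge2$ in this range, swaps require $\Omega(n2^k\log n)$ queries, by [1, Theorem 3] and the lower bound on universal sets [11]. They are therefore suboptimal by a factor of $\Omega(\min\{2^k/k,\log n\})$. When the size of the target is bounded instead of its indegree, the gap is polynomial in $n$.

**Theorem 4.** *For $2m^3n\le s\le2^{\sqrt n/4}$,*
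$$\Omega\bigl(s\sqrt n/\log s\bigr)\le\mathrm{TD}(\mathcal C_{\le s})\le\mathrm Q(\mathcal C_{\le s})\le O\bigl(s\sqrt n\log^6s\bigr).$$

*Proof.* Every net in $\mathcal C_{\le s}$ is $\lfloor\log_ms\rfloor$-bounded and has at most $s$ edges. Theorem 2 with $b=\lfloor\sqrt n\rfloor$ gives the upper bound.

For the lower bound, take $k=\lfloor\log_m(s/2)\rfloor$, so that $3\le k\le\sqrt n/4$. The net $N^\circ$ and all nets used to derive (3) have size at most $m^3n+m^k\le s$. So (3) is a lower bound on $\mathrm{TD}(\mathcal C_{\le s})$. ∎

## 7. Learning from Random Examples

An active learner can choose comparisons that admit no detours. A passive learner cannot, and detours can encode hard functions.

Klivans and Sherstov [12] proved the following for any constant $\varepsilon>0$. A polynomial-time PAC learner for intersections of $d^\varepsilon$ halfspaces on $\{0,1\}^d$, with polynomially bounded integer weights, yields a polynomial-time quantum algorithm for the $\tilde O(d^{1.5})$-approximate shortest vector problem. The learner may use arbitrary efficiently evaluable hypotheses.

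**Theorem 5.** *Suppose that complete binary CP-nets whose graph is a directed path are PAC-learnable in polynomial time from arbitrary comparisons, with any efficiently evaluable hypotheses. Then so are intersections of polynomially many halfspaces with polynomially bounded integer weights. In particular, the above lattice problem then has a polynomial-time quantum algorithm.*

*Proof.* Consider a path of binary parity variables. Here $\delta_v(z)=1$ exactly when $v$ has the value of its parent, where the root is preceded by an imaginary $0$. Read outcomes as words along the path, starting with this $0$. By (2), $t_v$ is the number of value changes in $y$ up to $v$, minus the corresponding number for $x$. For $x\ne y$, the net entails $y\succ x$ exactly when this running difference is never negative.

Write the halfspaces as $\sum_{i=0}^d\alpha_{ji}\xi_i\ge0$, where $\xi_0=1$. Let $\Lambda\ge1$ be a known polynomial bound on $\sum_{i,j}|\alpha_{ji}|$. For each $i$, create $\Lambda$ *plus pairs* and $\Lambda$ *minus pairs* of variables. Map an input $\xi$ to outcomes $x,y$ as follows:

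- a plus pair for $i$ has values $(0,0)$ in $x$ and $(\xi_i,0)$ in $y$;
- a minus pair for $i$ has values $(\xi_i,0)$ in $x$ and $(0,0)$ in $y$.

This map does not depend on the halfspaces, and $x\ne y$ because $\xi_0=1$. On a path formed by concatenating pairs, a plus pair raises the running difference monotonically by $2\xi_i$. A minus pair lowers it in the same way.

For halfspace $j$, form a segment of four parts, using $|\alpha_{ji}|$ pairs for each index $i$ concerned:

1. plus pairs for the positive coefficients;
2. minus pairs for the negative coefficients;
3. plus pairs for the negative coefficients;
4. minus pairs for the positive coefficients.

Along this segment the running difference starts and ends at $0$. Its minimum is $\min\{0,\,2\sum_i\alpha_{ji}\xi_i\}$.

Concatenate the segments. For each $i$, equally many plus and minus pairs remain. Append all remaining plus pairs and then all remaining minus pairs, which creates no negative value. The resulting path has $4\Lambda(d+1)$ variables, and it entails $y\succ x$ exactly when $\xi$ satisfies all the halfspaces. So it suffices to run the assumed learner on the mapped examples and to compose its hypothesis with the map. ∎

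## 8. Conclusion

The restriction to swaps changes the complexity of learning complete acyclic CP-nets in both directions. Without it, the cost of excluding hidden parents grows with $\sqrt n$ rather than $n$, and membership queries alone attain the information-theoretic bound. Passive learning, in turn, becomes hard even for paths.

Completeness is essential for the teaching result. An incomplete net with a single statement entails only swaps, so other comparisons cannot distinguish it from the empty net.

Two questions remain open. The first is whether a deterministic learner can match Theorem 2. The second is the exact order of the teaching dimension for $1\le k\le5$. Theorem 1 determines it up to a logarithmic factor for $3\le k\le5$, and gives only an upper bound for $k\le2$.
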